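# Listing all faces of an oracle polyhedron in polynomial space, and W[1]-hardness of listing the bounded faces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a rational polyhedron in $\mathbb R^n$ be given by a separation or optimization oracle, with a bound $\varphi$ on the encoding length of each inequality. We give a deterministic algorithm that lists its $N$ nonempty faces in time $N^3\,\mathrm{poly}(n,\varphi)$ and space $\mathrm{poly}(n,\varphi)$. The dimension is not fixed and no general position is assumed. The algorithm applies to projections, Minkowski sums and convex hulls of unions of polytopes given by inequalities, although the basic test of the known backtrack algorithm is NP-hard for projections. For listing only the $k$-faces of a $d$-polytope given by an oracle, we show that the best exponent of the output size for deterministic algorithms is $\Theta(d/\min\{k+1,d-k\})$. Finally, we prove that unless FPT = W[1], the bounded faces of a polyhedron given by explicit inequalities cannot be listed in output-polynomial time. Under this assumption, this answers a question of Herrmann, Joswig and Pfetsch.

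## 1 Introduction

A convex polyhedron can have exponentially many faces. An algorithm that lists them should therefore be *output-polynomial*, with running time polynomial in the sizes of the input and the output. It should also be *compact*, with working space polynomial in the input size alone. Fukuda, Liebling and Margot [13] achieved both for a polyhedron given by $m$ explicit inequalities. Their backtrack algorithm branches on the inequalities and solves $O(m)$ linear programs per face.

Many polyhedra come without a list of inequalities to branch on. Projections, Minkowski sums, convex hulls of unions and many polyhedra of combinatorial optimization may have exponentially many facets and exponentially many vertices. We can nevertheless optimize linear functions over them. This raises our first question:

> Is linear optimization enough for a compact output-polynomial enumeration of all faces?

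Either requirement can be met separately. Gift wrapping [6, 20] adapts to this setting, and it is output-polynomial if the faces already found are stored. Rote [19] removed the storage from gift wrapping for explicit point sets, using the reverse search of Avis and Fukuda [2]. However, a recursion that remembers nothing meets a face once for every chain leading down to it. The $d$-cube has $3^d$ nonempty faces and $2^d d!$ maximal chains.

Other output-polynomial algorithms need additional hypotheses. Those for projections [1, 17, 21] and for convex hulls of unions [12] assume general position. The algorithm of Fukuda and Weibel [14] for Minkowski sums needs the vertices of the summands. Emiris, Fisikopoulos and Gärtner [9] list the vertices and edges of an oracle polytope in small space, provided that a superset of its edge directions is supplied. One cannot simply compute the facets or the vertices in time polynomial in their number and then apply [13], because Tiwary [21] showed that each of these tasks is NP-hard for projections.

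We answer the question affirmatively for all rational polyhedra with a known bound on the size of their inequalities. The $N$ faces can be listed in polynomial space and in time $N^3$ times a polynomial in the input size (Theorem 3.5). We know of no earlier compact output-polynomial algorithm even for projections of polytopes. For explicit systems the algorithm of [13] remains faster, since it is linear in $N$.

The idea is as follows. The number of faces below a given face, multiplied by the number above it, is at most the total number of faces. We cut the face lattice where the first number passes $\sqrt N$. Every pair of consecutive faces across this cut then has about $\sqrt N$ faces or fewer below it, and likewise above it. We arrange these pairs in a tree that can be traversed by solving only such small subproblems. This gives a recurrence of the form $T(N)=O(N^{3/2})\,T(\sqrt N)$, in which the exponents have a finite sum.

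The contrast found in [13] between faces and vertices leads to a second question:

> Which natural parts of the face lattice can be listed in time polynomial in their own size?

We treat two such parts. The first is the set of $k$-faces of a $d$-polytope. In the oracle model we determine the optimal exponent of the output size for deterministic algorithms, up to a constant factor (Theorem 4.3). In particular, for every fixed $\varepsilon>0$ there is a compact output-polynomial algorithm when $\varepsilon d\le k\le(1-\varepsilon)d$. When $\min\{k+1,d-k\}=o(d)$, the Exponential Time Hypothesis (ETH) excludes output-polynomial algorithms already for projections (Theorem 4.4).

The second part is the set of bounded faces, which includes tight spans and tropical polytopes as examples. Herrmann, Joswig and Pfetsch [16, Section 6] call it a central open question whether this set can be computed from the inequalities in output-polynomial time. They mention a modification of [13] as a possible route. The hardness of vertex enumeration for unbounded polyhedra [18] does not decide the matter, since few vertices may span exponentially many bounded faces. We show that no such algorithm exists unless FPT = W[1] (Theorem 5.1).

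## 2 Basic terminology

An *oracle polyhedron* is a nonempty polyhedron $P\subseteq\mathbb R^n$ presented by $n$, an integer $\varphi$ and a separation oracle. It is promised that $P$ is defined by some system of rational inequalities, each of encoding length at most $\varphi$. Given a rational point, the oracle either confirms that it lies in $P$ or returns a separating hyperplane. The oracle is deterministic, its answers have polynomial length, and a call counts as one step. The input size is $L=n+\varphi$. For an explicit system, $L$ denotes its encoding length.

We write $N$ for the number of nonempty faces of $P$, and $f_k$ for the number of $k$-dimensional faces. A face is named by the equations of its affine hull in reduced row echelon form. Names have length $\mathrm{poly}(L)$, so $\log N\le\mathrm{poly}(L)$.

We use three results of Grötschel, Lovász and Schrijver [15, Lemma 6.2.4, Theorem 6.4.9 and Section 6.5].

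- Bounds on the sizes of defining inequalities and bounds on the sizes of generating points and rays are polynomially related.
- Separation and linear optimization can simulate each other in oracle-polynomial time. Here optimization returns an optimal point or an improving recession direction.
- The affine hull and a relative interior point can be found in oracle-polynomial time.

It follows that an oracle polyhedron yields oracles for its intersection with a rational affine subspace and for its sum with a rational linear subspace. An oracle cone $C$ yields an oracle for its dual $C^*=\{a: a\cdot x\ge0\text{ for all }x\in C\}$, since optimization over $C$ separates over $C^*$. The lexicographically smallest and largest points of an oracle polytope are found by successive optimizations. We compose these constructions only to bounded depth, so all of them take time $\mathrm{poly}(L)$.

It is convenient to replace $P$ by a pointed cone. Let $\hat C$ be the closure of $\{(\tau,\tau x):\tau\ge0,\ x\in P\}$. Optimization over $P$ separates over $\hat C^*$. Hence we have oracles for $\hat C^*$ and $\hat C$, and we can compute the lineality space $\Lambda=(\operatorname{lin}\hat C^*)^\perp$ of $\hat C$. Put
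$$C=\hat C\cap\Lambda^\perp,\qquad F_\infty=C\cap\{\tau=0\}.$$
Let $\mathcal L$ be the lattice of nonempty faces of $C$, from $\{0\}$ to $C$. The map $F\mapsto\{x:(1,x)\in F+\Lambda\}$ is a bijection from the faces not contained in $F_\infty$ to the nonempty faces of $P$.

The lattice $\mathcal L$ is graded by dimension; see [22] for this and other standard facts. Its meet and join are written $\wedge$ and $\vee$. For $A\le B$, the *interval* $[A,B]$ consists of the faces between $A$ and $B$, and its *length* is $\dim B-\dim A$. An *arc* is a pair $(F,G)$ in which $G$ covers $F$. A *flag* of an interval is a maximal chain in it.

An interval of length two is called a *diamond*. It has exactly two middle elements, and hence two flags, which we call its *sides*. To *flip* an inner member $F_i$ of a flag is to replace it by the other middle element of $[F_{i-1},F_{i+1}]$.

## 3 Face enumeration for an oracle polyhedron

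We begin with two counting facts. The first rests on the classical property that face lattices are relatively complemented [4]. Related inequalities between a polytope, a face and its quotient appear in [3]. We include a constructive proof.

**Lemma 3.1** *For faces $A\le F\le B$ there is a face $X=\operatorname{comp}(A,F,B)$ with*
$$X\wedge F=A,\qquad X\vee F=B,\qquad \dim X=\dim A+\dim B-\dim F.$$
*Consequently,*
$$|[A,F]|\cdot|[F,B]|\le|[A,B]|.\tag{3.1}$$

**Proof.** Take a flag of $[A,B]$ through $F$ and label it
$$A=X_{0,0}<X_{1,0}<\dots<X_{p,0}=F<X_{p,1}<\dots<X_{p,q}=B.$$
For $j=1,\dots,q$ and $i=p,\dots,1$, let $X_{i-1,j}$ be the middle element of the diamond $[X_{i-1,j-1},X_{i,j}]$ other than $X_{i,j-1}$. Then
$$X_{i-1,j}\vee X_{i,j-1}=X_{i,j},\qquad X_{i-1,j}\wedge X_{i,j-1}=X_{i-1,j-1}.$$
Put $X=X_{0,q}$. It has the required dimension.

A face above both $X$ and $F$ is above all $X_{0,j}$ and all $X_{i,0}$. By induction on $i+j$ it is above every $X_{i,j}$, so $X\vee F=B$. A face below both $X$ and $F$ is below all $X_{i,q}$ and all $X_{p,j}$. Downward induction gives $X\wedge F=A$.

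Finally, $(A',B')\mapsto\operatorname{comp}(A',F,B')$ maps $[A,F]\times[F,B]$ into $[A,B]$. It is injective, because the meet and the join with $F$ recover $A'$ and $B'$. ∎

Since $F_\infty\ne C$, inequality (3.1) shows that at most half of $\mathcal L$ lies below $F_\infty$. Thus $N\le|\mathcal L|\le2N$ (compare [16, Lemma 2]), and it suffices to list $\mathcal L$.

The second fact is the usual edge count for graphs without four-cycles.

**Lemma 3.2** *Any set of $M$ faces contains both ends of at most $2M^{3/2}$ arcs.*

**Proof.** For a member $G$ of the set, let $d_G$ be the number of members that $G$ covers. Two distinct faces have at most one common cover, namely their join. Hence $\sum d_G(d_G-1)\le M(M-1)$, and so $\sum d_G^2\le2M^2$. The Cauchy–Schwarz inequality gives $\sum d_G\le\sqrt2\,M^{3/2}$. ∎

Next we order the flags of an interval. The order is a computable form of the lexicographic shellings of Björner and Wachs [5].

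For each face $F$, let $a(F)$ be a relative interior point of $C^*\cap(\operatorname{lin}F)^\perp$, computed from the name of $F$ by a fixed deterministic procedure. The functional $a(F)$ is nonnegative on $C$, and its zero set in $C$ is $F$. It depends only on $F$ and has size $\mathrm{poly}(L)$.

Let $I=[A,B]$, and let $A=F_0<\dots<F_r=B$ be a flag of $I$. For $i=1,\dots,r$ define
$$W_i=\{x\in(\operatorname{lin}A)^\perp:\ a(F_j)\cdot x=0\text{ for }0\le j\le i-2\},$$
$$Q_i=\{x\in(B+\operatorname{lin}F_{i-1})\cap W_i:\ a(F_{i-1})\cdot x=1\}.$$

The space $W_i$ is a complement of $\operatorname{lin}F_{i-1}$. This is clear for $i=1$. If it holds for $i$, then $W_i\cap\operatorname{lin}F_i$ is a line on which $a(F_{i-1})$ does not vanish identically. Let $u_i$ be the point of this line with $a(F_{i-1})\cdot u_i=1$. For $i<r$ we get $W_i=\mathbb Ru_i\oplus W_{i+1}$, which gives the assertion for $i+1$.

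Therefore $(B+\operatorname{lin}F_{i-1})\cap W_i$ is the projection of $B$ along $\operatorname{lin}F_{i-1}$. The functional $a(F_{i-1})$ is positive on its nonzero points. So $Q_i$ is a polytope with face lattice $[F_{i-1},B]$, in which the face corresponding to $G$ is cut out by $a(G)\cdot x=0$. The vertex corresponding to $F_i$ is $u_i$. Within $I$, the polytope $Q_i$ depends only on $F_0,\dots,F_{i-1}$.

We call $(u_1,\dots,u_r)$ the *key* of the flag. It determines the flag, since $\operatorname{lin}F_i=\operatorname{lin}F_{i-1}+\mathbb Ru_i$. Order the flags of $I$ by lexicographic comparison of their concatenated keys. Let $\Phi_0$ be the smallest flag. For a chain $\Gamma$ in $I$, such as a single face or an arc, let $\Phi(\Gamma)$ be the smallest flag containing $\Gamma$.

**Lemma 3.3** *Keys, flips and the flags $\Phi(\Gamma)$ can be computed in time $\mathrm{poly}(L)$. Every flag other than $\Phi_0$ has a flip that makes it smaller.*

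**Proof.** Keys are obtained by solving linear equations. The flag $\Phi(\Gamma)$ is built greedily. Given $F_0,\dots,F_{i-1}$, let $G$ be the least member of $\Gamma\cup\{B\}$ strictly above $F_{i-1}$. The admissible choices of $F_i$ correspond to the vertices of $Q_i\cap\{a(G)\cdot x=0\}$, and we take the lexicographically smallest. To flip $F_i$, we find both ends of the edge $Q_i\cap\{a(F_{i+1})\cdot x=0\}$. All these polytopes have oracles by Section 2.

For the second assertion, observe that for $i<r$,
$$\text{if }y\in Q_i\text{ and }y\ne u_i,\text{ then a positive multiple of }y-u_i\text{ lies in }Q_{i+1}.\tag{3.2}$$
Indeed, $y-u_i$ is a nonzero point of $(B+\operatorname{lin}F_i)\cap W_{i+1}$.

Take a flag other than $\Phi_0$. Let $i$ be the largest index for which $u_i$ is not the lexicographic minimum of $Q_i$. We have $i<r$, because $Q_r$ is a point. Applying (3.2) to the minimum of $Q_i$ shows that $Q_{i+1}$ contains a lexicographically negative vector. By the choice of $i$, the minimum of $Q_{i+1}$ is $u_{i+1}$. So $u_{i+1}$ is lexicographically negative.

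Now flip $F_i$. This preserves $u_1,\dots,u_{i-1}$ and replaces $u_i$ by another point $u_i'\in Q_i\cap\operatorname{lin}F_{i+1}$. By (3.2), $u_i'-u_i$ is a positive multiple of $u_{i+1}$. Hence the new key is smaller. ∎

Let $e$ be an arc of $I$ that is not contained in $\Phi_0$. Among the flips that decrease $\Phi(e)$, choose the one of lowest position. It must replace an end of $e$, since otherwise a smaller flag would contain $e$. Thus $e$ lies on one side of the diamond of this flip. We call the two arcs on the other side the *predecessors* of $e$. They lie on the flipped flag, so
$$\Phi(e')<\Phi(e)\quad\text{for each predecessor }e'\text{ of }e.\tag{3.3}$$
The *candidates* of an arc $e$ are the arcs that have $e$ as a predecessor.

Now suppose that $A\ne B$ and fix an integer $b\ge1$. A face $X\in I$ is *low* if $X\ne B$ and $|[A,X]|\le b$. Otherwise it is *high*. Then $A$ is low, $B$ is high, and every member of $I$ below a low face is low. An arc $(F,G)$ with $F$ low and $G$ high is a *cut arc*. Each flag contains exactly one cut arc. The cut arc of $\Phi_0$ is called the *root*.

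**Lemma 3.4** *Every cut arc other than the root has exactly one predecessor that is a cut arc. With this predecessor as its parent, the cut arcs form a rooted tree. Each arc of $I$ is a candidate of at most one cut arc.*

**Proof.** A diamond containing a cut arc has a low bottom and a high top. Each of its sides therefore contains exactly one cut arc. By (3.3), passing repeatedly to the parent must stop, and it can stop only at the root. For the last assertion, the two predecessors of any arc lie on a common chain, so at most one of them is a cut arc. ∎

The children of a cut arc $e=(F,G)$ are those of its candidates that are cut arcs. Every candidate lies in a diamond containing $e$. Such a diamond has one of two forms:

- $[X,G]$, where $X\in[A,F]$ is covered by $F$;
- $[F,X]$, where $X\in[G,B]$ covers $G$.

Hence one pass through lists of $[A,F]$ and $[G,B]$ produces all candidates of $e$, in time $\mathrm{poly}(L)$ per listed face. Recognizing a candidate does not require knowing which faces are low.

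The following procedure traverses the tree by reverse search. It has an integer budget $t\ge1$ and uses $s=\lceil t/2\rceil$ and $b=2^s$. To decide whether a face $X\ne B$ is low, it runs List$([A,X],s)$, discards the output and observes whether the call overflows. Candidates are taken in the order of their names, with *nil* preceding all names. Faces delivered by recursive calls are processed as they arrive and are not stored.

```
List(I, t)
/* I = [A,B]. Lists I if |I| ≤ 2^t, and overflows otherwise. */
begin
   if I has length at most 1 then output its faces and return;
   if t = 1 then overflow;
   s := ⌈t/2⌉;  e := the root;  last := nil;
   loop
      write e = (F,G);
      for each X delivered by List([A,F], s), then by List([G,B], s), do
         if last = nil and Φ(X) contains e then output X;
         inspect the candidates of e that arise from X;
      end;
      e' := the first candidate of e after last, if there is one;
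      if e' exists then
         if e' is a cut arc then (e, last) := (e', nil)
         else last := e'
      else if e is the root then return
      else (e, last) := (parent of e, e);
   end;
end.
```

The procedure also stops with an overflow as soon as one of the following happens:

(a) the call List$([G,B],s)$ overflows;

(b) more than $2\cdot2^{3t/2}$ arcs have been selected as $e'$;

(c) another output is due after $2^t$ faces have been output.

**Theorem 3.5** *There is a deterministic algorithm that lists each of the $N$ nonempty faces of an oracle polyhedron exactly once, in time $N^3\,\mathrm{poly}(L)$ and space $\mathrm{poly}(L)$.*

**Proof.** We prove the following by induction on $t$. The call List$(I,t)$ outputs at most $2^t$ faces of $I$, all distinct. It overflows if and only if $|I|>2^t$. If it does not overflow, it outputs all of $I$.

The two initial cases are clear, since an interval of length at least two has at least four elements. Otherwise $s<t$, and the recursive calls behave as claimed. In particular, low faces are recognized correctly, and List$([A,F],s)$ never overflows. Until it stops, the loop is therefore a depth-first traversal of the tree of Lemma 3.4. The condition *last = nil* holds exactly at the first visit to a node.

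A face $X$ can be output only at the first visit to the unique cut arc $(F,G)$ of $\Phi(X)$. Moreover, $X$ lies in exactly one of $[A,F]$ and $[G,B]$. Thus the outputs are distinct, and a completed traversal outputs every face. By rule (c), it can be completed only if $|I|\le2^t$.

Conversely, each overflow rule implies $|I|>2^t$.

- In case (a) we have $|[G,B]|>b$, so $G\ne B$. As $G$ is high, also $|[A,G]|>b$. By (3.1), $|I|>b^2\ge2^t$.
- In case (b), the selected arcs are distinct by the last assertion of Lemma 3.4. Lemma 3.2 then applies.
- In case (c), we have found $2^t+1$ distinct faces.

This completes the induction.

For the running time, count each operation of Lemma 3.3 and each bookkeeping step as one operation of cost $\mathrm{poly}(L)$. Let $T(t)$ be the larger of $2^t$ and the maximum number of operations in a call with budget $t$.

The root is found by scanning $\Phi_0$ from the bottom. This takes at most $b+1$ recursive calls, since $|[A,F_i]|\ge i+1$. Each round of the loop either selects an arc or leaves a node for good. By rule (b) there are $O(2^{3t/2})$ rounds. A round makes $O(1)$ recursive calls and $O(2^s)$ further operations. Hence
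$$T(t)\le c\,2^{3t/2}\,T(\lceil t/2\rceil)\qquad(t\ge2)\tag{3.4}$$
for an absolute constant $c$. It follows that $T(t)/8^t\le 3c\,T(s)/8^s$. The recursion has depth $\lceil\log_2t\rceil$, so $T(t)=O(8^t\,t^{c'})$ for an absolute constant $c'$.

Each activation stores a constant number of flags and of counters with $O(t)$ bits. It has at most one unfinished recursive call at a time. The space used is therefore polynomial in $L$ and $t$.

Finally, run List$(\mathcal L,t)$ without printing for $t=1,2,\dots$, until it does not overflow. Repeat this last call and print the faces of $P$ that correspond to its outputs. At that point $2^t<2|\mathcal L|\le4N$, and thus $t\le\mathrm{poly}(L)$. Both bounds follow. ∎

Whenever the oracle can be implemented in polynomial time, we obtain an ordinary algorithm.

**Corollary 3.6** *The faces of each of the following polyhedra can be listed in polynomial space and in time $N^3$ times a polynomial in the input size, with no assumption of general position:*

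1. *the image under a rational linear map of a polyhedron given by rational inequalities;*
2. *the Minkowski sum of any number of such polyhedra;*
3. *the convex hull of the union of any number of polytopes given by rational inequalities.*

**Proof.** Each of these is generated by points and rays of polynomial size. Optimization over it reduces to linear programs over the input polyhedra. ∎

The algorithm above may work for a long time before it prints anything. At the cost of a larger exponent, this can be avoided.

**Theorem 3.7** *The faces of an oracle polyhedron can be listed without repetition in space $\mathrm{poly}(L)$ so that, for every $j\le N$, the first $j$ faces appear within time $j^5\,\mathrm{poly}(L)$.*

**Proof.** We define a procedure Some$(I,t)$ that outputs $2^t$ distinct faces of $I=[A,B]$ whenever $|I|>2^t$. For $t=1$ it outputs $A$ and $B$. Otherwise it runs List$(I,t)$ without printing and examines the cause of the overflow.

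In case (a), both $[A,G]$ and $[G,B]$ have more than $2^s$ elements. For each $A'$ from Some$([A,G],s)$ and each $B'$ from Some$([G,B],s)$, it outputs $\operatorname{comp}(A',G,B')$, stopping after $2^t$ outputs. These faces are distinct by Lemma 3.1. Each is computed from one flag by polynomially many flips.

In cases (b) and (c), the outputs of the run and the ends of its selected arcs include at least $2^t$ distinct faces. Repeating the run $2^t$ times produces the first $2^t$ of them in the order of their names.

The number $V(t)$ of operations satisfies
$$V(t)\le O(2^tT(t))+(2^s+1)V(s),$$
so $V(t)\le16^t\,\mathrm{poly}(t)$. Each activation has at most two unfinished recursive calls. Hence $O(t)$ activations of Some are alive at once, and the space is polynomial.

Now form a stream in stages $t=1,2,\dots$. If List$(\mathcal L,t)$ overflows, stage $t$ delivers the output of Some$(\mathcal L,t)$. Otherwise it delivers all of $\mathcal L$ and the stream ends. Replace each delivered face $X\le F_\infty$ by $\operatorname{comp}(X,F_\infty,C)$. This replacement is injective, and its values are not contained in $F_\infty$. Every stage $t$ other than the last therefore yields at least $2^{t-1}$ distinct faces of $P$, and the last yields all of them.

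Before printing a face, replay the stream from the start to check that it is new. The first $t$ stages contain $O(2^t)$ items, so they take time $32^t\,\mathrm{poly}(L)$ including the replays. Taking the least $t$ with $2^{t-1}\ge j$ proves the theorem. ∎

## 4 Restricted faces and faces of a given dimension

A projection $\pi(Q)$ does come with a short list of inequalities, namely those of $Q$. One might try to run the backtrack algorithm of [13] on these. It would have to solve the following problem.

RESTRICTED FACE OF A PROJECTION

**Input:** A rational system defining a polyhedron $Q$, a rational linear map $\pi$, and two subsets $R$ and $S$ of the inequalities.

**Question:** Is there a nonempty face $F$ of $\pi(Q)$ such that the set of inequalities tight on all of $Q\cap\pi^{-1}(F)$ contains $R$ and is disjoint from $S$?

We use a construction in the spirit of the containment reductions of [11, 21]. Let $\psi$ be a 3-CNF formula in $d\ge3$ variables, with three distinct variables in each clause. Give the literals of the $i$th variable the values $y_i$ and $-y_i$. Let $Y$ be the set of all $y\in[-1,1]^d$ for which the literals of every clause sum to at least $-1$. Put
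$$D=\{x:\|x\|_1\le d-1\},\qquad P_\psi=\operatorname{conv}(D\cup Y).$$
Then $P_\psi$ is the image under $x=y+z$ of the polytope defined by
$$y\in\mu Y,\qquad -w\le z\le w,\qquad\sum_iw_i=(1-\mu)(d-1),\qquad0\le\mu\le1.\tag{4.1}$$
Here $y\in\mu Y$ stands for the inequalities of $Y$ with their right-hand sides multiplied by $\mu$.

Suppose that $\psi$ is unsatisfiable, and let $y\in Y$. The assignment that makes variable $i$ true when $y_i>0$ falsifies some clause. The three literal values of this clause are nonpositive and sum to at least $-1$. Hence $\|y\|_1\le d-2$, and so $P_\psi=D$. Every point of $P_\psi$ then has a preimage with $\mu=0$.

Suppose instead that $v\in\{-1,1\}^d$ satisfies $\psi$. Then $v\in Y$. The functional $v\cdot x$ is at most $d-1$ on $D$. It is at most $d$ on $Y$, with equality only at $v$. Thus $v$ is a vertex of $P_\psi$, and all its preimages have $\mu=1$.

Taking $R$ to consist of the inequality $\mu\le1$, we obtain:

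**Theorem 4.1** *RESTRICTED FACE OF A PROJECTION is NP-hard, even for polytopes with $|R|=1$ and $S=\emptyset$.*

We turn to the faces of one given dimension. Let $P$ be a $d$-polytope, let $0\le k\le d-1$, and put
$$\ell=\min\{k+1,\ d-k\},\qquad q=\lceil(d+1)/\ell\rceil.$$
The next lemma is an elementary lattice counterpart of the barycenter theorem of Dobbins [8].

**Lemma 4.2** *The polytope $P$ has at most $2f_k^{\,q}$ faces.*

**Proof.** Work in the cone $C$, which has dimension $d+1$. The $k$-faces of $P$ become its faces of dimension $p=k+1$. We claim that a face $G$ of dimension $j\ge p$ is the join of at most $\lceil j/p\rceil$ of these.

This is clear for $j=p$. For $j>p$, choose $F<G$ of dimension $j-p$. The face $X=\operatorname{comp}(\{0\},F,G)$ has dimension $p$, and $X\vee F=G$. If $j-p\ge p$, apply induction to $F$. Otherwise enlarge $F$ to a $p$-dimensional face of $G$. This proves the claim.

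Lemma 3.1 is unchanged when the order is reversed and dimension is replaced by codimension. So every face of dimension at most $p$ is the meet of at most $\lceil(d+1)/(d-k)\rceil$ faces of dimension $p$. Allowing repetitions, every face is therefore the join or the meet of a $q$-tuple of them. ∎

**Theorem 4.3** *Let $d\ge2$ and $0\le k\le d-1$.*

*(i) The $k$-faces of a $d$-dimensional oracle polytope can be listed in time $f_k^{\,3q}\,\mathrm{poly}(L)$ and space $\mathrm{poly}(L)$, with polynomials independent of $d$ and $k$.*

*(ii) Fix $d$, $k$ and a number $\gamma$ with $0\le\gamma<\lfloor d/2\rfloor/\ell$. No deterministic algorithm lists the $k$-faces of all $d$-dimensional oracle polytopes with $f_k^{\,\gamma}\,\mathrm{poly}(L)$ oracle calls, whatever space it uses.*

*Thus the optimal exponent is $\Theta(d/\ell)$.*

**Proof.** For (i), run the algorithm of Theorem 3.5 and print only the $k$-faces. Lemma 4.2 bounds the time.

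For (ii), let $Z$ be the cyclic polytope with vertices $(i,i^2,\dots,i^d)$ for $i=1,\dots,\nu$, translated so that the barycenter of its vertices is the origin. It is simplicial and has $\Omega(\nu^{\lfloor d/2\rfloor})$ facets [22].

For each facet $X$, let $p_X$ be $1+\varepsilon$ times the barycenter of $X$. Choose $\varepsilon>0$ so small that two conditions hold:

- each $p_X$ strictly satisfies all facet inequalities other than that of $X$;
- the midpoint of $p_X$ and $p_{X'}$ is interior to $Z$ whenever $X\ne X'$.

These are strict linear conditions on $\varepsilon$, of size $O(\log\nu)$, that hold at $\varepsilon=0$. So $\varepsilon$ can be chosen of size $O(\log\nu)$.

The polytope $Z_X=\operatorname{conv}(Z\cup\{p_X\})$ arises by stacking a pyramid on $X$. It has more faces than $Z$ in each dimension $0,\dots,d-1$. All these polytopes and their polars admit a common bound $\varphi=O(\log\nu)$.

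If $\ell=k+1$, run the algorithm on $Z$ with an oracle that returns violated facet inequalities. If it makes fewer calls than $Z$ has facets, the inequality of some facet $X$ is never returned. All answers are then valid for $Z_X$ as well. The algorithm would give the same output for $Z$ and $Z_X$, a contradiction.

If $\ell=d-k$, run it on the polar $Z^\circ$. The polar $Z_X^\circ$ is obtained from $Z^\circ$ by removing the cap $\{x\in Z^\circ:p_X\cdot x>1\}$. The caps are pairwise disjoint by the midpoint condition. If there are fewer calls than caps, some cap contains no query. All answers are then valid for the corresponding $Z_X^\circ$, which has more $k$-faces than $Z^\circ$. This is again a contradiction.

In both cases the input has $f_k\le\nu^\ell$ and $L=O(\log\nu)$, while $\Omega(\nu^{\lfloor d/2\rfloor})$ calls are needed. Letting $\nu\to\infty$ proves (ii). ∎

Part (i) gives a compact output-polynomial algorithm whenever $\ell=\Omega(d)$. The opposite regime is hard without any oracle. Recall that ETH excludes $2^{o(d)}$-time algorithms for 3-SAT with $d$ variables [7].

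**Theorem 4.4** *Assume ETH. Let $k=k(d)\in\{0,\dots,d-1\}$ be computable in time polynomial in $d$, and suppose that $\ell=o(d)$. Then no output-polynomial algorithm lists the $k$-faces of $d$-polytopes given as linear images of explicit polyhedra.*

**Proof.** Such an algorithm would list the $(\ell-1)$-faces of $P_\psi$. If $\ell=k+1$, apply it to (4.1). If $\ell=d-k$, apply it to the polar $P_\psi^\circ$. By linear programming duality, this polar is also a linear image of a polyhedron of polynomial size. Its $k$-faces correspond to the $(\ell-1)$-faces of $P_\psi$, and the affine hulls are converted by linear algebra.

If $\psi$ is unsatisfiable, then $P_\psi$ is the cross-polytope $D$. It has $2^\ell\binom d\ell=2^{o(d)}$ faces of dimension $\ell-1$. Each lies in a coordinate hyperplane, because $\ell<d$. If $\psi$ is satisfiable, some $(\ell-1)$-face contains a vertex in $\{-1,1\}^d$, and so lies in no coordinate hyperplane.

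Run the algorithm for the time allowed in the unsatisfiable case. The formula is unsatisfiable if and only if the algorithm halts and every face found lies in a coordinate hyperplane. This decides 3-SAT in time $2^{o(d)}$. ∎

## 5 Bounded faces and W[1]-hardness

In this section polyhedra are given by explicit systems, and $N_b$ denotes the number of nonempty bounded faces. We reduce from the following problem. It is W[1]-hard with parameter $k$, and under ETH it has no algorithm with running time $g(k)|V|^{o(k)}$ for any computable $g$ [7, Chapters 13 and 14].

MULTICOLORED INDEPENDENT SET

**Input:** A graph $(V,E)$ and a partition of $V$ into nonempty classes $V_1,\dots,V_k$.

**Question:** Is there an *independent transversal*, that is, an independent set with exactly one node in each class?

Introduce variables $\tau$, $z_u$ for $u\in V$, and $y_1,\dots,y_k$. Let $K$ be the cone defined by
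$$z_u\ge0\qquad(u\in V),\tag{5.1}$$
$$\sum_{u\in V_i}z_u=\tau\qquad(i=1,\dots,k),\tag{5.2}$$
$$z_u+z_v\le\tau\qquad(uv\in E),\tag{5.3}$$
$$y_i\ge z_u\qquad(i=1,\dots,k,\ u\in V_i).\tag{5.4}$$
Put
$$h(\tau,z,y)=2\sum_{i=1}^ky_i-(2k-1)\tau,\qquad Q=K\cap\{h=1\}.$$

The cone $K$ lies in the nonnegative orthant, so it is pointed. The nonempty bounded faces of $Q$ correspond bijectively to the nonzero faces $F$ of $K$ on which $h$ is positive away from the origin. Indeed, if $F$ meets $\{h=1\}$ and contains a nonzero point with $h\le0$, then it contains a nonzero point with $h=0$. Such a point is a recession direction of $F\cap\{h=1\}$. We call the faces of $K$ on which $h$ is positive away from the origin *positive*, and we determine all of them.

Let $e_i$ be the unit vector of the coordinate $y_i$. For an independent transversal $U$, let $p_U$ be the point with $\tau=1$, with $z$ the characteristic vector of $U$, and with all $y_i=1$. Then $h(e_i)=2$ and $h(p_U)=1$. The following simplicial cones are therefore positive faces:
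$$K_0=K\cap\{\tau=0\}=\operatorname{cone}(e_1,\dots,e_k),$$
$$K_U=K\cap\{z_u=0\text{ for all }u\notin U\}=\operatorname{cone}(e_1,\dots,e_k,p_U).$$
We claim that every positive face $F$ is a face of one of them. Assume that $F\not\subseteq K_0$.

Take any $x=(1,z,y)\in F$. Let $\bar x\in K$ be obtained by lowering each $y_i$ to $\max_{u\in V_i}z_u$. Since $x-\bar x\in K$ and $F$ is a face, we have $\bar x\in F$. Hence $h(\bar x)>0$, that is,
$$\sum_{i=1}^k\max_{u\in V_i}z_u>k-\tfrac12.$$
Each maximum is at most $1$, so each exceeds $1/2$. By (5.2), every class has exactly one node with $z_u>1/2$, and all its other nodes have $z_u<1/2$.

In particular, no coordinate $z_u$ takes the value $1/2$ on the convex set $F\cap\{\tau=1\}$. The transversal $U=\{u:z_u>1/2\}$ is therefore the same for all points of this set. It is independent by (5.3).

Every inequality that is tight at $\bar x$ is also tight at $p_U$:

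- if (5.1) is tight, then $u\notin U$;
- if (5.3) is tight, then exactly one of $u$ and $v$ lies in $U$;
- if (5.4) is tight, then $u\in U$.

Thus $\bar x-\varepsilon p_U\in K$ for small $\varepsilon>0$, and hence $x-\varepsilon p_U\in K$. If $x$ spans an extreme ray, this forces $x=p_U$. The extreme rays of $F$ with $\tau=0$ lie in $K_0$. So $F\subseteq K_U$, which proves the claim.

Let $\sigma$ be the number of independent transversals. We have shown that the bounded faces of $Q$ are the faces of one $(k-1)$-simplex and of $\sigma$ pyramids over it. All of them have dimension at most $k$, and
$$N_b=(2^k-1)+\sigma\,2^k.\tag{5.5}$$

Given an algorithm that lists bounded faces, run it on $Q$ for the time allowed when $N_b=2^k-1$. By (5.5), $\sigma=0$ if and only if it halts within that time with exactly $2^k-1$ nonempty faces. The size $L$ of the system is polynomial in $|V|$. A running time of $(L+N_b)^{O(1)}$ would therefore solve MULTICOLORED INDEPENDENT SET in time $2^{O(k)}|V|^{O(1)}$. A running time of $g(k)(L+N_b)^{o(k)}$ or $(L+N_b)^{o(\log N_b)}$ would solve it in time $g'(k)|V|^{o(k)}$ for a computable $g'$. This proves:

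**Theorem 5.1** *Consider the problem of listing the bounded faces of a pointed polyhedron given by rational inequalities.*

*(i) Unless FPT = W[1], it has no output-polynomial algorithm.*

*(ii) Under ETH, it has no algorithm with running time $(L+N_b)^{o(\log N_b)}$. Nor does it have one with running time $g(\delta)(L+N_b)^{o(\delta)}$ for computable $g$, where $\delta$ is an upper bound on the dimension of the bounded faces that is supplied with the input.*

Eppstein and Löffler [10] find all vertices of a polyhedron with $m$ inequalities by $O(m^\delta)$ linear programs, when the largest dimension $\delta$ of a bounded face is known. Our polyhedron $Q$ has exactly $k+\sigma$ vertices, so the same reduction applies to listing vertices. Under ETH, the linear dependence of their exponent on $\delta$ is therefore necessary.

## 6 Concluding remarks

Compact output-polynomial face enumeration does not depend on having a list of inequalities. A linear optimization oracle and a bound on the encoding length suffice, for arbitrarily degenerate polyhedra of any dimension. The analysis charges all work to the whole face lattice through inequality (3.1). Sections 4 and 5 show how far this can be relaxed. For polytopes, a single layer of middle dimension is large enough to pay for the work. Under the stated hypotheses, the extreme layers and the bounded faces are not.

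We have not proved strong P-enumerability in the sense of [13], which requires time linear in $N$. Whether it holds for oracle polyhedra, or even for projections, remains open. Our exponent comes from Lemma 3.2. If every interval with $M$ faces had $O(M^\beta)$ arcs, with a constant independent of the dimension, the proof of Theorem 3.5 would give the exponent $2\beta$. An exponent below two would need a further idea.
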